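# Rough Cost Landscapes in Lost-Sales Systems with Dual-Index Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning guarantees for parameterized inventory policies often assume that the long-run average cost is Lipschitz in the parameters. For dual-index policies with lost sales, this has been proved for slow-moving items and observed in simulations more generally. We show that it is false in general, and that its validity depends on the lead times $L_e<L_r$. If $L_e=0$ or $L_r=L_e+1$, the cost is Lipschitz for every bounded demand law with an atom at zero. For every other pair, except possibly $(1,3)$, there is an open set of such laws in which, for generic laws and costs, Lipschitz continuity fails on every neighborhood of an optimal dual-index policy. At lead times $(1,4)$ the policy runs Euclid's algorithm on its own order quantities, and every Hölder exponent above $1/2$ can fail. No positive exponent holds for all instances. An instance-dependent exponent always exists, which removes the Lipschitz hypothesis from the $\sqrt T$ regret bound of Zhang et al. (2025).

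## 1. Introduction

Inventory systems with lead times have large state spaces, so they are usually run by rules with a few parameters. These parameters are tuned by grid search, by differentiating simulated sample paths, or by online learning. All three methods rely on small parameter changes having small effects.

**Motivation from Dual Sourcing.** A dual-index policy (Veeraraghavan and Scheller-Wolf 2008) has one order-up-to level for an expedited supplier and one for a regular supplier. Zhang, Agrawal, Lobel, Sinclair, and Yu (2025) prove a $\sqrt T$ regret bound for learning these levels under lost sales, provided that the average cost is Lipschitz. They verify the proviso when demand is zero with probability close to one, and report numerical evidence for it elsewhere.

Their proof allows the gap between two nearby policies to grow exponentially in time. This looks like a loose estimate, because an order-up-to rule only replaces what was sold. We ask whether it is:

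- *Can a dual-index policy really amplify small errors exponentially, and for which lead times?*
- *Does the amplification survive averaging over demand and over time?*
- *Does enough continuity remain for learning?*

### 1.1 Contributions

**A Classification by Lead Times.** For every pair of lead times but one, we decide whether the average cost is always Lipschitz (Theorems 1 and 2).

| Lead times | Growth of a parameter error | Always Lipschitz? |
|---|---|---|
| $L_e=0$ or $L_r=L_e+1$ | at most linear | yes |
| $(L_e,L_r)=(1,3)$ | not treated | open |
| all other pairs | can be exponential | no |

The failure is generic among demand laws that are sufficiently concentrated at their maximum, and it occurs arbitrarily close to an optimal policy. For every $\beta>0$, some instance has a cost that is not $\beta$-Hölder.

**An Arithmetic Source of Instability.** During a run of stockouts, the order quantities can follow a unimodular integer recurrence. Expediting then dies out at a rate $\rho<1$ that is an algebraic unit. Some conjugate of $\rho$ must lie outside the unit circle, and that conjugate amplifies errors.

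**From Sample Paths to Average Cost.** Large derivatives on individual paths could cancel in expectation. We exclude this by expressing a derivative with respect to the demand law through positive measures, and then isolating one path with a random finite difference.

**Learning without the Lipschitz Hypothesis.** The cost is always Hölder continuous. With a finer grid, the algorithm of Zhang et al. therefore has $\tilde O(\sqrt T)$ regret with no smoothness assumption (Corollary 1).

### 1.2 Literature Review

**Regularity of Inventory Costs.** With one supplier and lost sales, the base-stock cost is convex (Janakiraman and Roundy 2004) and Lipschitz (Agrawal and Jia 2022). For dual-index policies with backlogging, see Tang et al. (2024) on learning and Hu (2027) on approximation guarantees. In that model orders replace exogenous demand, so stockouts do not feed back into orders.

The closest work is Zhang et al. (2025). They prove Lipschitz continuity when $\mathbb P(D=0)$ exceeds a threshold, for which $0.96$ suffices at $L_r=2$, and leave the general case open. Our upper bounds use their coupling at runs of zero demand, and Theorem 1(b) uses their idea of an exponential growth bound.

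**Chaos and Rough Objectives.** Chaos is known in other supply and production models (Mosekilde and Larsen 1988, Chase et al. 1993), and it can ruin pathwise gradients (Metz et al. 2021). Non-Lipschitz dependence of stationary averages on parameters is known for expanding maps (Baladi 2007). Wang et al. (2023) obtain Hölder exponents for discounted objectives by balancing expansion against discounting, and show sharpness in a constructed system. Theorem 1(b) uses the same balance. To our knowledge, Theorem 2 is the first proof of such roughness for an order-up-to rule with i.i.d. demand and linear costs.

**Paper Organization.** Section 2 gives the model, Section 3 the results, and Section 4 a worked example. Section 5 concludes. The proofs are in the appendices.

## 2. Preliminary

**Technical Notation.** We write $x^+=\max\{x,0\}$, $\mathbf 1_i$ for a unit vector, and $\delta_x$ for a point mass. Parameters carry the $\ell_\infty$ norm. A function $f$ is $\beta$-Hölder on a set if $\|f(\theta)-f(\theta')\|/\|\theta-\theta'\|^\beta$ is bounded there. Demand laws carry the total variation metric. A set is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, a residual subset of an open set of laws is dense in it.

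**Model and Policies.** Demands are i.i.d. and bounded, and we scale them to lie in $[0,1]$. Put
$$\gamma=\mathbb P(D=0)>0,\qquad q=\mathbb P(D=1),$$
$$m=L_e+1,\qquad \ell=L_r-L_e,\qquad n=m+\ell=L_r+1.$$
A policy is a pair $\theta=(z_e,z_r)$ with $0\le z_e\le z_r$. Write $\Delta=z_r-z_e$. In each period, the policy first expedites enough to raise the stock available within $L_e$ periods to at least $z_e$. It then orders regularly to raise the total position to $z_r$.

The state after ordering is $y=(y_0,\dots,y_{n-1})\ge0$, where $y_0$ is on hand and $y_i$ arrives in $i$ periods. It satisfies $\sum_i y_i=z_r$ and $y_0+\dots+y_{m-1}\ge z_e$. A demand $D$ produces sales $N$, leftover stock $I$, an expedited order $e$, a regular order $r$, and a next state $y'$:
$$
\begin{gathered}
N=\min\{D,y_0\},\quad I=y_0-N,\quad e=(z_e-I-y_1-\dots-y_m)^+,\quad r=N-e,\\
y'=(y_1,\dots,y_{n-1},r)+I\,\mathbf 1_0+e\,\mathbf 1_{m-1}.
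\end{gathered}\tag{1}
$$
We index orders by the period whose sales trigger them. Thus $e_t$ arrives in period $t+m$, and $r_t$ in period $t+n$. Since $\sum_i y_i=z_r$,
$$e_t=(r_{t-\ell+1}+\dots+r_{t-1}+N_t-\Delta)^+.\tag{2}$$
Call a state *admissible* if $y_i\le1$ for all $i\ge1$. Admissibility is preserved because $e\le(N-y_m)^+$.

**Average Cost.** Any $L_r$ consecutive zero demands lead to the admissible state $(z_r,0,\dots,0)$. Hence there is a unique stationary regime, and it governs long-run averages from every initial state. Bars denote stationary means. By (1),
$$\bar y_0=\bar I+\bar N,\qquad \bar y_i=\bar N\quad(0<i<m),\qquad \bar y_i=\bar N-\bar e\quad(m\le i<n).\tag{3}$$
Summing gives $z_r=\bar I+n\bar N-\ell\bar e$. With nonnegative holding, lost-sales, and purchasing costs $h,p,c_r,c_e$, the average cost is
$$
\begin{aligned}
g_\theta&=h\bar I+p(\mathbb ED-\bar N)+c_r(\bar N-\bar e)+c_e\bar e\\
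&=p\,\mathbb ED-\frac{p-c_r}{n}z_r+\Big(h+\frac{p-c_r}{n}\Big)\bar I+\Big(c_e-c_r-\frac{\ell(p-c_r)}{n}\Big)\bar e .
\end{aligned}\tag{4}
$$

**Discussion of Modeling Assumptions.** This is the dual-sourcing model of Zhang et al. (2025), including the atom at zero. We have merged orders that arrive in the same period. Their constant $U$ bounds both demands and order quantities, and can be taken as large as our parameters require.

## 3. Main Results

### 3.1 Continuity and Regret Upper Bounds

**Theorem 1.** *Let $\bar c=h+p+c_r+c_e$.*

*(a) If $L_e=0$ or $L_r=L_e+1$, then $g$ is Lipschitz with constant $8\bar cL_r\gamma^{-L_r}$.*

*(b) For arbitrary lead times, let $\beta_0=\gamma^{L_r}/(3L_r)$. Whenever $\|\theta-\theta'\|\le1$,*
$$|g_\theta-g_{\theta'}|\le9\bar cL_r\|\theta-\theta'\|^{\beta_0}.$$

Part (a) covers the main dual-sourcing experiments of Zhang et al., which use $L_e=0$ and $\gamma=0.3$. Part (b) applies to their elimination algorithm, IOPEA, as follows.

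**Corollary 1.** *Let $0<\gamma<1$, and let $\Theta$ be a compact class of dual-index policies containing $(0,0)$. IOPEA on a net of radius $T^{-1/(2\beta_0)}$ has regret $O(\sqrt{T\log T})$ against the best policy in $\Theta$, with an instance-dependent constant.*

*Proof.* We use the following result from the proof of Theorem 1 of Zhang et al. and their dual-index lemmas. Against the best policy in a finite net $\Theta_1$, IOPEA has regret
$$O\Big((H+\bar C)\sqrt{T\log(T|\Theta_1|)/\alpha}\Big)$$
plus terms logarithmic in $T|\Theta_1|$. Here $\bar C$ bounds the one-period cost, $\alpha=(1-\gamma)\gamma^{L_r}/2$, and $H=\bar C/\alpha$. This result does not use Lipschitz continuity.

Our net has $\log|\Theta_1|=O(\beta_0^{-1}\log T)$. By Theorem 1(b), restricting to it costs at most $9\bar cL_r\sqrt T$. ∎

### 3.2 Roughness Lower Bound

Let $\theta^\circ=(m,n)$. This policy covers the maximum possible demand over both lead times.

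**Theorem 2.** *Suppose $L_e\ge1$, $L_r\ge L_e+2$, and $(L_e,L_r)\ne(1,3)$. There is $\beta_*<1$, depending only on the lead times, such that every $\beta\in(\beta_*,1]$ has a threshold $q_\beta<1$ with the following property.*

*For a residual set of laws in the open set $\mathcal F_\beta=\{\gamma>0,\ q>q_\beta\}$, the map $\theta\mapsto(\bar I,\bar e)$ is not $\beta$-Hölder on any neighborhood of $\theta^\circ$. For each such law and each choice of $h>0$ and $p\ge c_r$, the same holds for $g$, for all but at most one value of $c_e$. Moreover:*

*(i) For $(L_e,L_r)=(1,4)$, one may take $\beta_*=1/2$ and $q_\beta=\varphi^{-(2\beta-1)/10}$, where $\varphi$ is the golden ratio. In particular, $q_1<0.954$.*

*(ii) For $L_e=1$, one may take $\beta_*\to0$ as $L_r\to\infty$ through multiples of four.*

**Proposition 1.** *The policy $\theta^\circ$ is optimal among dual-index policies if*
$$q^n\Big(h+\min\Big\{\frac{p-c_r}{n},\frac{c_e-c_r}{\ell}\Big\}\Big)\ge h.$$

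Thus, whenever $p,c_e>c_r$ and $q$ is close to one, the roughness accumulates at an optimum.

The proof also applies to finitely supported demand. With the lead times fixed and $\gamma$ bounded away from zero, the $\beta$-Hölder constants of $(\bar I,\bar e)$ are unbounded over laws with at most $L_r+3$ support points (Proposition B.4).

*Proof sketch of Theorem 2.* Just below $\theta^\circ$, a single low demand erases the system's memory. Stationary averages therefore become sums over the demand sequences since the last such reset. For suitable first $n-1$ demands, a run of maximal demands amplifies any change in $z_e$ or in those demands.

We give small probabilities to these $n-1$ values and to one further value, which acts as a probe of the stock on hand. Differentiating once in each probability leaves a positive sum of hinge functions. A random finite difference then isolates the amplifying sequence. The complete proof is in Appendix B.

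## 4. Case Study: Euclid's Algorithm at Lead Times (1, 4)

Rescale the maximum demand to $20$, and take $\theta=(34,86)$. Let $0<a'\le a\le\min\{1,2a'\}$. Starting in period $0$, let the demands be
$$0,\quad 16-a,\quad 18+a-a',\quad 17,\quad 17,\quad 20,\quad 20,\quad\dots$$

Lemma B.2 represents the system by five shortfalls from $20$, arranged on a ring:
$$x=(2-a',\ 4+a,\ 2+a'-a,\ 3,\ 3).$$
For $j=0,\dots,4$ in turn, any excess of $x_{j-1}+x_j$ over $6$ moves from site $j$ to site $j-2$. The amounts moved are the expedited orders.

In the first sweep these amounts are $0,\ a-a',\ 2a'-a,\ 0,\ a-a'$. The ring then has its original form, with
$$(a,a')\ \longmapsto\ (a',\,a-a').$$
This is a step of Euclid's algorithm.

Starting from $(1,1/\varphi)$, the algorithm never stops. The expedited orders $e_5,e_{10},e_{15},\dots$ equal $\varphi^{-3},\varphi^{-4},\varphi^{-5},\dots$. Their derivatives with respect to $z_e$ are
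$$0,\ 2,\ -2,\ 4,\ -6,\ 10,\ \dots,$$
which are twice the Fibonacci numbers with alternating signs. A perturbation of size $\varepsilon$ therefore catches up with the orders when both have size about $\sqrt\varepsilon$. This explains the exponent $1/2$ in Theorem 2(i).

## 5. Conclusion

Lost sales can make dual-index policies exponentially sensitive, and the sensitivity can survive in the average cost. The Lipschitz hypothesis is therefore false in general, although Hölder continuity suffices for learning.

We have not decided the pair $(1,3)$ or removed the possible exceptional value of $c_e$. The exponents in Theorems 1(b) and 2 do not match. Our counterexamples also need a large atom at the maximum demand, so it remains open whether a bounded density away from zero restores Lipschitz continuity.

## Appendix A. Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Run both stationary systems on the same demands. Let $\epsilon=\|\theta-\theta'\|$, and write $[X]$ for the absolute difference of a quantity $X$ between the systems. By (4),
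$$|g_\theta-g_{\theta'}|\le\bar c\;\mathbb E\big(\epsilon+[I]+[e]\big).\tag{5}$$

Divide the past into blocks of $L_r$ periods, and let $B$ count the blocks since the latest all-zero block. Then $\mathbb P(B\ge j)=(1-\pi)^j$ with $\pi=\gamma^{L_r}$. Number periods from $0$ just after that block, so that the present period is $t^*=L_rB$. Let $d_t$ be the $\ell_1$ distance between the states. Then $d_0\le\epsilon$, and $[I]+[N]=[y_0]$ in every period.

*Case $\ell=1$.* Here $e=(N-\Delta)^+$. The quantities $I,e,r$ are nondecreasing functions of $y_0$ with sum $y_0$. Changing $\Delta$ moves each of $e$ and $r$ by at most $2\epsilon$. Hence $d_{t+1}\le d_t+4\epsilon$ and $[I_t]+[e_t]\le(4t+3)\epsilon$.

*Case $m=1$.* Put $R_t=r_0+\dots+r_t$, with $R_t=0$ for $t<0$. The stock on hand is $z_r-R_{t-1}+R_{t-\ell-1}$, so (2) gives
$$R_t=\min\{R_{t-1}+D_t,\ R_{t-\ell-1}+z_r,\ R_{t-\ell}+\Delta\}.$$
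By induction, $[R_t]\le2(t+1)\epsilon$. Thus $[I_t]+[e_t]\le[I_t]+[N_t]+[r_t]\le(8t+3)\epsilon$.

Since $\mathbb E(t^*+1)\le L_r/\pi$, part (a) follows from (5).

*General case.* By (1), $[e_t]\le d_t+\epsilon$ and $d_{t+1}\le3d_t+2\epsilon$. Hence $[I_t]+[e_t]\le4\cdot3^t\epsilon$. For $\epsilon\le1$, admissibility also gives $[I_t]+[e_t]\le L_r+2$. Therefore
$$[I_t]+[e_t]\le4L_r(3^t\epsilon)^{\beta_0}.$$
Finally, $3^{\pi/3}\le1+\pi/2$ implies $\mathbb E\,3^{\beta_0t^*}=\pi/(1-(1-\pi)3^{\pi/3})\le2$. Substituting in (5) proves (b). ∎

**Proof of Proposition 1.** Let $Z=\mathbb ED-\bar N$ be the mean lost sales. Eliminating $\bar I$ from the first line of (4) gives
$$g_\theta=(c_r-nh)\mathbb ED+hz_r+(p-c_r+nh)Z+(c_e-c_r+\ell h)\bar e.$$
At $\theta^\circ$, admissibility and (2) give $Z=\bar e=0$.

Under any policy, sales in periods $0,\dots,n-1$ total at most $z_r+e_0+\dots+e_{\ell-1}$. All $n$ demands equal one with probability $q^n$, so $nZ+\ell\bar e\ge q^n(n-z_r)^+$. The hypothesis now yields
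$$g_\theta-g_{\theta^\circ}\ge h(z_r-n)+h(n-z_r)^+\ge0.\qquad∎$$

## Appendix B. Proof of Theorem 2

Throughout, $m,\ell\ge2$ and $n\ge5$. We consider the policies
$$\theta=(m-C,\ n-A),\qquad 0<C<A\le1.$$
The *deficit* of a quantity is one minus that quantity. Write $b_t=1-D_t$. For an admissible state, put $s_i=\sum_{j\le i}(1-y_j)$, so that $s_0\le\dots\le s_{n-1}=A$. A demand with deficit at least $A$ is called a *reset*.

### B.1 Resets and the Ring

**Lemma B.1.** *Start from an admissible state in period $0$.*

*(a) If $b_0\ge A$, then demand is met and $I_i=b_0+\dots+b_i-s_i$ for $0\le i<n$. Also $e_i=0$ for $0\le i<\ell$. Given $\theta$, the state in period $n$ depends only on $b_1,\dots,b_{n-1}$.*

*(b) If $b_0\le A$ and all later demands equal one, then $I_i=(b_0-s_i)^+$ for $0\le i<n$, and $I_i=0$ afterwards.*

*Proof.* (a) While deliveries follow the initial schedule, demand is met and the formula for $I_i$ holds, because $s_i\le A\le b_0$. Inductively, for $i<\ell$, equation (1) gives
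$$e_i=(s_{i+m}-b_0-\dots-b_i-C)^+=0.$$
Deliveries therefore follow the initial schedule through period $n-1$. By (2), the orders triggered in periods $1,\dots,n-1$ depend only on the demands of those periods. They determine the pipeline in period $n$, and the total $z_r$ determines the stock on hand.

(b) Deliveries are at most one, so once the leftover is zero it stays zero. Let $t$ be the first period with $e_t>0$, or $\infty$ if there is none. The formula holds for $i<\min\{t+m,n\}$, since deliveries follow the initial schedule until then.

Suppose $t+m<n$. The leftover $I_t$ and the next $m$ deliveries total $z_e<m$. One of those periods has a stockout, so $I_i=0$ for $i\ge t+m$. Moreover, $e_t>0$ means $s_{t+m}-s_t-I_t>C$. Since $I_t\ge b_0-s_t$, we get $s_{t+m}>b_0$, and the formula also gives zero.

In either case $I_{n-1}=(b_0-A)^+=0$. ∎

Suppose a reset in period $0$ is followed by deficits $b_1,\dots,b_{n-1}$, and then by demands equal to one. Define a vector on the ring $\mathbb Z_n$ by
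$$x_j=b_j\quad(1\le j<n),\qquad x_0=A-\sum_{j=1}^{n-1}b_j.$$
Let $W_jx=x_{j-m+1}+\dots+x_j$, and call $W_jx-C$ the *excess* at $j$. For $j=0,1,2,\dots$, *step $j$* moves the amount $(W_jx-C)^+$ from site $j$ to site $j-m$. A *sweep* is $n$ consecutive steps starting at a multiple of $n$.

**Lemma B.2.** *As long as the ring stays nonnegative, step $t-\ell$ moves the amount $e_t$. For $t\ge n$, the on-hand deficit in period $t$ is the content of site $t$ just before that step.*

*Proof.* By Lemma B.1(a), the stock on hand in period $n$ is $1-x_0+e_\ell$, with $x_0$ the initial value. For this proof, redefine $r_0=1-x_0$. While stockouts continue, the stock on hand in each period $t\ge n$ is $r_{t-n}+e_{t-m}$, and all of it is sold.

We show by induction over the steps that site $t$ successively holds
$$1-N_t,\qquad 1-r_t,\qquad 1-r_t-e_{t+\ell},$$
with the two changes occurring at steps $t-\ell$ and $t$. For $0\le t<\ell$, the site starts at the second value.

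Just before step $t-\ell$, the sites outside its window are $t-\ell+1,\dots,t$. They hold the deficits of $r_{t-\ell+1},\dots,r_{t-1},N_t$. The ring sums to $A$, and $A-C=\ell-\Delta$. Hence the excess is
$$r_{t-\ell+1}+\dots+r_{t-1}+N_t-\Delta,$$
and by (2) the step moves $e_t$. Nonnegativity of the ring means that the stock on hand is at most one. The third value above is therefore $1-N_{t+n}$, which continues the induction. ∎

### B.2 Exponential Amplification

Fix $A$. Write $\omega=(C,b_1,\dots,b_{n-1})$, with coordinates numbered from $0$. Let $Y_\tau(\omega)$ be the on-hand deficit in period $n(\tau+1)$ on the demand path above.

**Lemma B.3.** *There are numbers $0<\rho<1<\Lambda_*\le\Lambda$, depending only on $(m,\ell)$, with the following property. For every $A\in(0,1]$ and $\Lambda_1>\Lambda$, there exist $\bar\omega\in(0,A)^n$, $c>0$, and infinitely many $\tau$ such that, on the cube of radius $(\rho/\Lambda_1)^\tau$ about $\bar\omega$:*

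- *$Y_\tau$ is affine and takes values in $[c,A-c]$;*
- *all $n$ partial derivatives of $Y_\tau$ have absolute value at least $c\Lambda_*^\tau$.*

*Proof.*

**(i) Active Sites.** Let $\mu=\min\{m,\ell\}$. Choose gaps $(d_1,\dots,d_k)$ with sum $n$ from the table. Here $0\le s<\mu$, and the entry $s$ is omitted when it is zero.

| Case | Gaps | Definition of $u,s$ |
|---|---|---|
| $m<\ell$ | $m,\ 1$, then $u$ copies of $m$, then $s$ | $\ell-1=um+s$ |
| $m=\ell$ | $m-1,\ 2,\ m-1$ | |
| $m>\ell$ | $\ell,\ s$, then $u$ copies of $\ell$, then $\ell-1$ | $m+1-\ell=u\ell+s$ |

In the first row $u\ge1$. In the second $m\ge3$. In the third, $u=0$ forces $s\ge2$. Hence in all cases $k\ge3$, every gap is at most $\mu$, and any two cyclically adjacent gaps sum to more than $\mu$.

Let $\chi_i=1$ if $d_i<\mu$, and $\chi_i=0$ otherwise. At least one $\chi_i$ equals one. Call the sites $j_i=d_1+\dots+d_i-1$ *active*, and extend $\chi_i$ and $j_i$ with period $k$. Site $0$ is inactive. Site $m$ is active: it is $j_2$ if $m\le\ell$, and $j_{k-1}$ if $m>\ell$.

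Put $v_i=\mathbf 1_{j_i}-\mathbf 1_{j_i-m}$. Modulo $n$, the value $W_jv_i$ is $1$ for $j-j_i\in[0,\mu)$, is $-1$ for $j-j_i\in[-\mu,0)$, and is zero otherwise. The gap conditions give
$$W_{j_i}v_i=1,\qquad W_{j_i}v_{i-1}=\chi_i,\qquad W_{j_i}v_{i+1}=-1,\tag{6}$$
and $W_{j_i}$ vanishes on the remaining $v$'s.

**(ii) The Linearized Ring.** In the *linearized ring*, each active step moves its excess regardless of sign, and inactive steps move nothing. Let $f_t$ be the amount moved by the $t$-th active step, with $f_t=0$ for $t\le0$. An active step sets its own excess to zero. So (6) gives
$$f_t+\chi_tf_{t-1}-f_{t-k+1}=\begin{cases}E_t,&1\le t\le k,\\0,&t>k,\end{cases}\tag{7}$$
where $E_t$ is the initial excess at $j_t$.

Let $\xi_\tau=(f_{k\tau-k+2},\dots,f_{k\tau})$. The homogeneous recurrence, read backwards, is
$$f_{t-k+1}=f_t+\chi_tf_{t-1}.\tag{8}$$
Thus $\xi_\tau=P\xi_{\tau+1}$ for $\tau\ge1$. The matrix $P$ is a product of $k$ nonnegative integer matrices of determinant $\pm1$.

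Each factor dominates the cyclic shift of $k-1$ coordinates. So $P$ dominates the $k$-th power of that shift, which is the shift itself. Hence $P$ is irreducible, and $P^{k-1}$ has positive diagonal.

The entries of powers of $P$ count paths of indices under (8). Such paths have jumps of length $k-1$ and, where $\chi=1$, jumps of length $k-2$. One short jump followed by $k-2$ long jumps advances the index by $k(k-2)$. This pattern can be repeated periodically, so $P^{k-2}$ has a positive diagonal entry. Therefore $P$ is primitive.

Let $\lambda>1$ be its Perron eigenvalue, and let $\rho=1/\lambda$. Then $\rho$ is a simple eigenvalue of the integer matrix $P^{-1}$, and all other eigenvalues have larger modulus. Let $\Lambda$ be the spectral radius of $P^{-1}$, and let $\Lambda_*$ be the largest modulus of an algebraic conjugate of $\rho$. The conjugates have product $\pm1$, so $1<\Lambda_*\le\Lambda$.

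**(iii) An Orbit That Follows the Linearized Ring.** We first find a positive $x^*$ and a number $\bar C$ such that $W_jx^*=\bar C$ at active sites and $W_jx^*<\bar C$ elsewhere.

Fourier diagonalization shows that the range of the circulant map $x\mapsto(W_jx)_j$ consists of the vectors having equal sums on all residue classes modulo $\gcd(m,n)$. Every class contains an inactive site. Otherwise, for each $j$ in that class, $j+\mu$ would be the next active site, and all gaps would equal $\mu$.

So some $x'$ has $W_jx'=0$ at active sites and $W_jx'>0$ elsewhere. Take $x^*$ to be a large constant vector minus $x'$, rescaled to have sum $A$. Then $0<\bar C<A$.

The Perron vector gives a positive solution $(w_t)_{t\in\mathbb Z}$ of (8) with $w_{t+k}=\rho w_t$. Start the ring at
$$\bar x=x^*+\sum_{i=1}^kw_iv_i,\qquad C=\bar C.$$
This defines $\bar\omega$. When the ring equals $x^*+\sum_{i=t}^{t+k-1}w_iv_i$, equations (6) and (8) show that the excess at $j_t$ is
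$$w_t+\chi_tw_{t+k-1}-w_{t+1}=(1-\rho)w_t>0.$$
The step at $j_t$ therefore replaces $w_t$ by $w_{t+k}$. Scale $w$ to be small. Then all coordinates stay uniformly positive, and all inactive excesses stay uniformly negative. The true and linearized rings agree forever.

Fix $\Lambda_2\in(\Lambda,\Lambda_1)$, and perturb $\bar\omega$ by at most $(\rho/\Lambda_1)^\tau$. During the first $\tau+1$ linearized sweeps, every coordinate and excess changes by $O((\rho\Lambda_2/\Lambda_1)^\tau)=o(\rho^\tau)$. For large $\tau$ the signs just checked are unchanged, so the two rings still agree.

Site $0$ changes only through transfers from site $m$. By Lemma B.2, on this cube
$$Y_\tau=x_0+\sum_{\tau'=1}^{\tau}\big(\text{the coordinate of }\xi_{\tau'}\text{ belonging to site }m\big),\tag{9}$$
with $x_0$ the initial value. This is affine in $\omega$ with integer slopes, and it tends to $x_0^*\in(0,A)$ uniformly on the cubes.

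**(iv) Every Input Has a Perron Component.** Consider the adjoint recurrence
$$\psi_{t+k-1}=\psi_t+\chi_{t+1}\psi_{t+1}.\tag{10}$$
It has the form (8) with time reversed. So it has a positive solution on $\mathbb Z$ with $\psi_{t+k}=\lambda'\psi_t$ for some $\lambda'>1$. For any sequence $f$, define
$$\Omega_t(f)=\psi_tf_t+\sum_{i=t-k+2}^{t-1}\psi_{i+k-1}f_i.$$
By (10),
$$\Omega_t-\Omega_{t-1}=\psi_t(f_t+\chi_tf_{t-1}-f_{t-k+1}).$$
Thus $\Omega$ is constant on solutions of (8). Taking $f=w$ gives $\lambda'=\lambda$, and hence $\Omega_k$, as a linear function of $\xi_1$, is a left Perron vector of $P$. By (7), $\Omega_k=\sum_{i=1}^k\psi_iE_i$. So $\xi_1$ has a nonzero Perron component exactly when this sum is nonzero.

Apply this to the derivative of $f$ in each coordinate of $\omega$. For $C$, the sum is $-\sum_i\psi_i\ne0$. For $b_j$, it is $\phi(j)-\phi(0)$, where $\phi(j)$ is the total weight of the arc $\{j,\dots,j+m-1\}$ when site $j_i$ has weight $\psi_i$ for $1\le i\le k$.

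We check that $\phi(j)\ne\phi(0)$ for $j\ne0$. By (10), $\psi_t=\lambda\psi_{t-1}$ whenever $\chi_{t+1}=0$.

*Case $m\le\ell$.* The arc starting at $0$ contains only the active site $j_1$, and it is flanked by $j_k\equiv-1$ and $j_2=m$. Every other arc of $m$ sites contains an active site other than $j_1$. It suffices to show that $\psi_i>\psi_1$ for $2\le i\le k$.

If $m=\ell$, then (10) is the Fibonacci recurrence, so $\psi$ is increasing. If $m<\ell$, then $\psi_i=\lambda\psi_{i-1}$ throughout this range, except at $i=k-1$ when $s>0$. In that case
$$\lambda\psi_{k-1}=\psi_k=\psi_1+\psi_2=(1+\lambda)\psi_1,$$
so again $\psi_{k-1}>\psi_1$.

*Case $m>\ell$.* Pass to the complementary arcs of $\ell$ sites. The arc $\{m,\dots,n-1\}$ is the only one containing both $j_{k-1}$ and $j_k$. Its weight is $\psi_{k-1}+\psi_k=\lambda\psi_{k-2}$. This exceeds every single weight, since $\psi_1\le\dots\le\psi_{k-2}$.

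Any other such arc contains one active site, or the pair $j_1,j_2$ when $\chi_2=1$. That pair has weight $\psi_1+\psi_2=\psi_k$, which is also smaller.

**(v) Simultaneous Growth.** Let $a_j(\tau)$ be the slope of the right side of (9) in $\omega_j$. It is an integer linear recurrence sequence whose characteristic roots are eigenvalues of $P^{-1}$ or equal to $1$. By (iv) and positivity of the Perron vector, its $\rho^\tau$ coefficient is nonzero.

Let $\Gamma$ be the multiplicative group generated by the phases $\zeta/|\zeta|$ of all these roots. Let $Q$ be the order of its torsion subgroup, and restrict to $\tau=Qt$. The root $\rho^Q$ still has a nonzero coefficient, since no other root has modulus $\rho$. The sequence is rational, so every conjugate of $\rho^Q$ appears as well.

Keeping the dominant terms gives
$$a_j(Qt)=t^{p_j}R_j^{\,t}\big(T_j(t)+o(1)\big),\qquad p_j\ge0,\quad R_j\ge\Lambda_*^Q.$$
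Here $T_j(t)$ is a nontrivial finite combination of the functions $\zeta^t$ with $\zeta$ in the group of $Q$-th powers of $\Gamma$.

That group is free abelian, so its complex group ring has no zero divisors. Hence $\prod_jT_j$ is a nonzero trigonometric polynomial and has positive mean square. Each $T_j$ is bounded. Along some subsequence, all $|T_j(t)|$ are therefore bounded away from zero together. ∎

### B.3 Amplification Survives Averaging

Define
$$\beta_*=1-\frac{\log\Lambda_*}{\log(\Lambda/\rho)},\qquad q_\beta=(\rho/\Lambda)^{(\beta-\beta_*)/(2n)}.$$
Then $q>q_\beta$ is equivalent to
$$q^{2n}\Lambda_*>(\Lambda/\rho)^{1-\beta}.\tag{11}$$

**Proposition B.4.** *Let $\beta\in(\beta_*,1]$, and let $F\in\mathcal F_\beta$ have no mass in $(1-A,1)$. Fix $\eta_0>0$ with $n\eta_0\le F(\{0\})/2$, and consider the laws*
$$F_{\eta,b}=F+\sum_{j=1}^n\eta_j(\delta_{1-b_j}-\delta_0),\qquad\eta\in[0,\eta_0]^n,\quad b\in(0,A)^n.$$
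*The maps $C\mapsto(\bar I,\bar e)$ on $(0,A)$ have no common $\beta$-Hölder constant over this family.*

*Proof.* Suppose they have one. Implied constants below do not depend on $\eta,b,C,\varepsilon$, or $\tau$.

**(i) Reduction to a Power Series.** The reset probability is $\kappa=1-q-\sum_j\eta_j\ge(1-q)/2$. Let $J$ be the stationary expectation of the leftover times the indicator that none of the last $n$ demands, including the current one, is a reset.

Suppose the latest reset was $i<n$ periods ago. By Lemma B.1(a), the leftover equals $y_0+\dots+y_i$ minus the last $i+1$ demands. Here $y$ is the state just before the reset, and it is independent of those demands. Hence
$$\bar I=J+\sum_{i=0}^{n-1}\kappa(1-\kappa)^i(\bar y_0+\dots+\bar y_i)-(\text{a term independent of }C).$$
By (3) and $z_r=\bar I+n\bar N-\ell\bar e$, the function $K=J/\kappa$ is also uniformly $\beta$-Hölder in $C$.

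Record the demands since the latest reset as a word. Letter $0$ stands for demand one, and letter $j\ge1$ for the $j$-th added atom. By Lemma B.1(a), a word $v$ of length at least $n$ determines the leftover $I(v)\in[0,n]$ in its last period. Writing $|v|_j$ for letter counts,
$$K=\sum_{|v|\ge n}q^{|v|_0}\prod_{j=1}^n\eta_j^{|v|_j}\,I(v).$$

Let $G(C,b)$ be the coefficient of $\eta_1\cdots\eta_n$. The terms of total degree $d$ in $\eta$ sum to at most $n2^{-d}/(1-q)$. Truncation at degree $d=\lceil\log_2(1/\varepsilon)\rceil$ therefore has error $O(\varepsilon)$.

Markov's polynomial inequality states that $\max|f'|\le(2d^2/\eta_0)\max|f|$ on $[0,\eta_0]$ for polynomials of degree at most $d$. Apply it in each variable to the difference of the truncations at $C$ and $C'$. This gives
$$|G(C,b)-G(C',b)|=O\big(\varepsilon^\beta\log^{2n}(1/\varepsilon)\big)\qquad\text{if }|C-C'|\le2\varepsilon.\tag{12}$$

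**(ii) A Positive Representation.** The words contributing to $G$ contain each nonzero letter exactly once. Group them by their last nonzero letter $j$ and the prefix $v$ before it. This prefix has length at least $n-1$, so it determines the state and its sums $s_i(v)$. Lemma B.1(b) yields
$$G=\sum_{j=1}^nG_j,\qquad G_j=\int(b_j-s)^+\,\nu_j(ds),\qquad\nu_j=\sum_v\sum_{i=0}^{n-1}q^{|v|_0+i}\,\delta_{s_i(v)}.$$
The measure $\nu_j$ is positive and does not depend on $b_j$. Its mass is at most $M=n!\,(1-q)^{-n}$. In particular, $G_j$ is $M$-Lipschitz in $b_j$.

The measure $\nu_n=\nu_n^\omega$ depends only on $\omega=(C,b_1,\dots,b_{n-1})$. The prefix $1,2,\dots,n-1$ followed by $n\tau$ zeros gives it an atom of mass at least $q^{n\tau}$ at $Y_\tau(\omega)$.

**(iii) A Random Finite Difference.** Choose $\Lambda_1>\Lambda$ so that (11) still holds with $\Lambda_1$ in place of $\Lambda$. Take a large $\tau$ from Lemma B.3, and set
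$$\varepsilon=(\rho/\Lambda_1)^\tau,\qquad a=c\Lambda_*^\tau,\qquad\sigma=\frac{q^{n\tau}a\varepsilon}{2^nM}.$$

Draw $\omega$ and $\omega'$ independently and uniformly from the cube in that lemma. Put $Y=Y_\tau(\omega)$. Since $\sigma\to0$, we may assume $Y\pm\sigma\in(0,A)$.

For $S\subseteq\{0,\dots,n-1\}$, let $\omega^S$ agree with $\omega'$ on $S$ and with $\omega$ elsewhere. For a function $\Phi(\omega,b_n)$, define
$$\mathcal D\Phi=\sum_S(-1)^{|S|}\big[\Phi(\omega^S,Y+\sigma)-2\Phi(\omega^S,Y)+\Phi(\omega^S,Y-\sigma)\big].$$

Pairing sets that differ only in the element $0$ and using (12) gives $|\mathcal DG|=O(\varepsilon^\beta\tau^{2n})$. For $1\le j<n$, pairing sets that differ only in $j$ gives $|\mathcal DG_j|=O(\varepsilon)$. Therefore
$$|\mathcal DG_n|=O(\varepsilon^\beta\tau^{2n}).\tag{13}$$

The second difference of a hinge function is a tent function, so
$$\mathcal DG_n=\sum_S(-1)^{|S|}\int(\sigma-|s-Y|)^+\,\nu_n^{\omega^S}(ds).$$
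The term $S=\varnothing$ is at least $\sigma q^{n\tau}$.

For any other $S$, pick $j\in S$ and condition on all random coordinates except $\omega_j$. The measure $\nu_n^{\omega^S}$ is then fixed, while $Y$ is uniform on an interval of length at least $2a\varepsilon$. The tent has area $\sigma^2$, so the integral has expectation at most $M\sigma^2/(2a\varepsilon)$. Consequently,
$$\mathbb E\,\mathcal DG_n\ \ge\ \sigma q^{n\tau}-\frac{2^nM\sigma^2}{2a\varepsilon}\ =\ \frac{c\,(q^{2n}\Lambda_*)^\tau\,\varepsilon}{2^{n+1}M}.$$

Together with (13), this gives
$$(q^{2n}\Lambda_*)^\tau=O\big((\Lambda_1/\rho)^{(1-\beta)\tau}\,\tau^{2n}\big)$$
for infinitely many $\tau$. That contradicts the choice of $\Lambda_1$. ∎

### B.4 Completing the Proof

**Generic Laws.** For each integer $i\ge1$, let $\mathcal H_i\subseteq\mathcal F_\beta$ consist of the laws for which $(\bar I,\bar e)$ is $\beta$-Hölder with constant $i$ on the ball of radius $1/i$ about $\theta^\circ$.

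For fixed $\theta$, the stationary means are continuous in the law. Indeed, up to an error $O((1-\gamma^{L_r})^j)$, they are expectations of bounded functions of $jL_r+1$ demands. Thus $\mathcal H_i$ is closed in $\mathcal F_\beta$.

Suppose $\mathcal H_i$ has an interior point. Its mass in $(1-A,1)$ tends to zero as $A\downarrow0$. For a small $A<1/i$, moving that mass to zero gives another interior point $F$. For small $\eta_0$, all the laws $F_{\eta,b}$ then lie in $\mathcal H_i$. This contradicts Proposition B.4.

So every $\mathcal H_i$ is nowhere dense. The complement of their union is the required residual set.

**Costs.** Fix such a law, $h>0$, and $p\ge c_r$. Suppose $g$ were $\beta$-Hölder near $\theta^\circ$ for two values of $c_e$. Subtracting the two instances of (4) shows that $\bar e$ is $\beta$-Hölder there. Since $h+(p-c_r)/n>0$, so is $\bar I$. This is a contradiction.

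**Exponents.** Let $L_e=1$ and $L_r=2d$ with $d\ge2$. The gaps are $(2,1,2,\dots,2)$, and $k=d+1$. Equation (10) gives
$$\lambda^d\psi_1=\psi_k=(1+\lambda)\psi_1.$$
The polynomial $X^d-X-1$ is irreducible over $\mathbb Q$ for every $d\ge2$ (Selmer 1956). It is therefore the characteristic polynomial of the $d\times d$ matrix $P$. Hence $\Lambda_*=\Lambda$ and
$$\beta_*=\frac{\log\lambda}{\log\lambda+\log\Lambda}.$$
For $d=2$ we have $\lambda=\Lambda=\varphi$, which proves (i).

For even $d$, the polynomial has a root $-s$ with $0<s<1$ and $s^d=1-s$. As $d\to\infty$ we have $s\to1$, so
$$d\log\Lambda\ge d\log(1/s)=\log\frac1{1-s}\to\infty.$$
Meanwhile $d\log\lambda=\log(1+\lambda)\le\log3$. Hence $\beta_*\to0$, which proves (ii). ∎
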